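\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Characterizing the Differentiable Outputs of Folding ReLU Networks\\ at Any Width and in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network that composes triangle functions with peaks $a_i$ and sums the resulting waves with scales $s_i$ has exponentially many linear regions, but its infinite-depth limit is usually rough.
Milkert, Hyde, and Laine showed that a limit which can be differentiated term by term is $C^1$ only if $s_{i+1}=s_i(1-a_{i+1})a_{i+2}$.
We prove, for arbitrary peaks and without the termwise assumption, that a nonzero limit is $C^1$ if and only if this recurrence holds and $\sum_i\min(a_i,1-a_i)=\infty$.
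We then solve the same problem for layers that fold the interval any number of times and have arbitrary linear readouts.
Finally, we consider layers that fold $d$-dimensional polytopes with $k$ facets.
If some nested linear regions shrink to an interior point, the differentiable limits form a space of dimension at most $k-d$ modulo affine functions.
This bound is attained whenever $d<k\le 2d$.
\end{abstract}

\section{Introduction}

Depth lets a ReLU network reuse its own computations.
When each layer folds its input space onto itself, the number of linear regions grows exponentially with the number of layers \citep{montufar,telgarsky}.
Many regions are of little help in fitting a smooth curve, however, unless their slopes fit together.
It is therefore natural to ask which weights make the output differentiable in the limit of infinite depth.

\citet{mhl} studied this question for a network of width four whose layers compute asymmetric triangle functions.
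Their main theorem is a necessary condition: the peaks of the triangles determine the ratios of the scales with which the layers are summed.
It assumes that the series can be differentiated term by term.
Their converse requires the peaks to stay bounded away from $0$ and $1$, which fails almost surely for independent uniform peaks.
Both directions concern one input variable and two linear pieces per layer.
They name a dense family of representable functions and a natural multidimensional version as goals for further work.

This paper removes both assumptions and extends the theorem to wider layers and to several variables.
Its contributions are:
\begin{itemize}
\item A necessary and sufficient condition for differentiability, valid for all peaks and scales (Section~\ref{sec:diff})
\item The modulus of continuity of the derivative up to a factor of two, and the exact finite-depth error (Section~\ref{sec:reg})
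\item A classification of the differentiable outputs for arbitrary folds of an interval, and a proof that they are dense among convex $C^1$ functions (Section~\ref{sec:wide})
\item A sharp bound on the dimension of the space of differentiable outputs for folds of polytopes (Section~\ref{sec:dim})
\end{itemize}
All proofs are in Appendix~\ref{sec:theory}.

\section{Related Work}

\subsection{Function Approximation}

\citet{yarotsky} approximates $x^2$ with exponential accuracy by summing the symmetric triangle waves of \citet{telgarsky}.
\citet{mhl}, the work closest to ours, make the peaks trainable.
In addition to the results described above, their appendix treats concavity of the limit, the failure of second differentiability for asymmetric peaks bounded away from $0$ and $1$, and the decay estimate $s_{i+2}/s_i\le 1/4$.

Other works show that high smoothness leaves only parabolas.
\citet{hlx} obtain such a result for the symmetric triangle.
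\citet{hz} prove that a $C^3$ function is at most quadratic if it is a geometrically weighted sum of the iterates of one piecewise linear map.
Their map need not be a fold, so our results do not contain theirs.
We allow the map and the readout to change with the layer, and we work with a single derivative, where many non-quadratic outputs exist.

\subsection{Takagi and Self-Affine Functions}

Sums of symmetric waves form the Takagi class of \citet{hy}; see the survey of \citet{ak}.
\citet{kono} classified their differentiability and showed that only the parabolas among them are smooth in the sense of Zygmund.
That last statement is the case $a_i\equiv 1/2$ of Theorem~\ref{thm:main}.
\citet{fgl} treat nonuniform partitions, but their summands are distance functions and hence have slopes of constant magnitude.

When all layers agree and the scales are geometric, the output is self-affine.
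Obtaining differentiable self-affine functions by integrating rougher ones is an idea of \citet{bh}, and \citet{allaart} discusses such integrals together with skew Takagi functions.
Our function $\Phi$ below is a layer-dependent version of that construction.
Self-affine functions on simplices that fold by reflections are treated by \citet{massopust}.
We also use the argument of \citet{kakutani} for product measures, and the classical principle that equal errors on all pieces make a segmented approximation optimal \citep{lawson}.

\section{Triangle Wave Construction}

For a peak $a_i\in(0,1)$, define the triangle function
\[
T_i(x)=\begin{cases}x/a_i & 0\le x\le a_i,\\ (1-x)/(1-a_i) & a_i\le x\le 1.\end{cases}
\]
Layer $i$ computes the wave $W_i=T_i\circ\dots\circ T_0$, whose \emph{peaks} are the points where $W_i=1$.
Given real scales $s_i$, the infinite-depth and depth-$n$ outputs are
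\begin{equation}\label{eq:F}
F=\sum_{i=0}^\infty s_iW_i,\qquad f_n=\sum_{i=0}^{n-1}s_iW_i .
\end{equation}
We assume only that the series converges at each point of $[0,1]$.
Derivatives at $0$ and $1$ are one-sided.

\subsection{Differentiable Output}\label{sec:diff}

A function is \emph{Zygmund smooth} at $x$ if $F(x+h)+F(x-h)-2F(x)=o(h)$.
For general functions this is weaker than differentiability at $x$.

\begin{theorem}\label{thm:main}
Let $a_i\in(0,1)$ be arbitrary, and suppose the $s_i$ are not all zero.
The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is continuously differentiable on $[0,1]$.
\item[(b)] $F$ is differentiable on $[0,1]$.
\item[(c)] $F$ is continuous on $[0,1]$ and Zygmund smooth at every point of $(0,1)$.
\item[(d)] The scales and peaks satisfy
\begin{gather}
s_{i+1}=s_i(1-a_{i+1})a_{i+2}\quad\text{for all } i\ge 0,\label{eq:rec}\\
\sum_{i=0}^\infty\min(a_i,1-a_i)=\infty.\label{eq:div}
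\end{gather}
\end{enumerate}
When these hold, the one-sided derivatives of $f_n$ converge uniformly to $F'$.
\end{theorem}

Termwise differentiation is thus a consequence of differentiability.
The recurrence alone is not sufficient: it gives a $C^1$ function for $a_i=1/(i+2)$ and a function with corners for $a_i=1/(i+2)^2$.
Its necessity is also local.
For continuous $F$, the $i$th equation in \eqref{eq:rec} follows from Zygmund smoothness at just one peak of $W_i$ and one peak of $W_{i+1}$ (Lemma~\ref{lem:local}).

\subsection{Regularity and Error}\label{sec:reg}

The solutions of \eqref{eq:rec} are
\begin{equation}\label{eq:closed}
s_n=c\,a_{n+1}\prod_{i=0}^{n}a_i(1-a_i),\qquad c\in\R .
\end{equation}
The shortest and longest linear pieces of $W_{n-1}$ have lengths
\[
\ell_n=\prod_{i<n}\min(a_i,1-a_i),\qquad L_n=\prod_{i<n}\max(a_i,1-a_i).
\]
Write $\omega(u,\delta)=\sup_{|x-y|\le\delta}|u(x)-u(y)|$ for the modulus of continuity.

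\begin{theorem}\label{thm:reg}
Assume \eqref{eq:div} and \eqref{eq:closed} with $c\ne0$.
\begin{enumerate}
\item[(i)] If $\ell_{n+1}\le\delta\le\ell_n$, then $\frac12|c|L_n\le\omega(F',\delta)\le2|c|L_n$.
For $0<\alpha\le1$, $F'$ is $\alpha$-H\"older if and only if $\sup_nL_n/\ell_n^\alpha<\infty$.
\item[(ii)] If $\sum_i(a_i-\frac12)^2<\infty$, then $F'$ is absolutely continuous and $F''\in L^p$ for all $p<\infty$.
Otherwise $F''=0$ almost everywhere.
\item[(iii)] $F$ is twice differentiable on $[0,1]$ if and only if every $a_i$ equals $\frac12$.
\end{enumerate}
\end{theorem}

For example, draw the peaks independently and uniformly from $(0,1)$ and impose \eqref{eq:rec} with $s_0\neq0$.
Almost surely $F$ is $C^1$ and $F''=0$ almost everywhere.
Moreover, $\ln(L_n/\ell_n^\alpha)$ is a nondegenerate random walk with mean step $\alpha(1+\ln2)-(1-\ln2)$.
Hence, almost surely, $F'$ is $\alpha$-H\"older exactly when
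\[
\alpha<\frac{1-\ln 2}{1+\ln 2}\approx0.181 .
\]

The decay estimate of \citet{mhl} gives an error of order $2^{-n}$ at depth $n$.
The error can in fact be computed exactly.

\begin{theorem}\label{thm:err}
Under \eqref{eq:closed}, $\|F-f_n\|_\infty=|s_n|\le|c|\,4^{-n-1}$.
Furthermore, $f_n+s_n/2$ is a best uniform approximation to $F$ among all piecewise affine functions with at most $2^n$ pieces.
\end{theorem}

\section{Extension to Wider Layers and Higher Dimensions}

\subsection{Arbitrary Folds of an Interval}\label{sec:wide}

A \emph{fold} is a continuous map $T_i:[0,1]\to[0,1]$ with $m_i\ge2$ pieces, each mapped affinely onto $[0,1]$.
A \emph{readout} is a continuous function $g_i$ that is affine on each piece of $T_i$.
A layer of $m_i$ ReLU neurons computes $T_i$, and the readouts are the affine combinations of those neurons.
With $W_{-1}(x)=x$ and $W_i=T_i\circ W_{i-1}$, an \emph{output} is a pointwise convergent series
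\begin{equation}\label{eq:gen}
F=\sum_{i=0}^\infty g_i\circ W_{i-1}.
\end{equation}
Equation~\eqref{eq:F} is the case of triangles with $g_i=s_iT_i$.
For fixed folds, the outputs form a vector space containing the affine functions.

Let $p_{i,1},\dots,p_{i,m_i}$ be the lengths of the pieces of $T_i$, and set
\[
H_i=\sum_j\frac1{p_{i,j}},\qquad q_{i,j}=\frac{1}{H_i\,p_{i,j}},\qquad \kappa_n=\prod_{i<n}\frac1{H_i}.
\]
Independently for each $i$, choose piece $j$ of $T_i$ with probability $q_{i,j}$, so that short pieces are favored.
Almost surely there is exactly one point $X$ such that $W_{i-1}(X)$ lies in the chosen piece for every $i$ (Appendix~\ref{sec:term}).
Put $X_n=W_{n-1}(X)$ and
\[
K(x,y)=\min(x,y)-xy,\qquad \Phi_n(x)=\E K(x,X_n),\qquad \Phi=\Phi_0 .
\]
Let $\gamma_n$ be the readout that agrees with $\kappa_n\Phi_n$ at the endpoints of the pieces of $T_n$.

\begin{theorem}\label{thm:wide}
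For every sequence of folds, $\Phi$ is the output with readouts $\gamma_n$.
For a non-affine output $F$, each of conditions (a), (b), (c) of Theorem~\ref{thm:main} is equivalent to the following: $F-c\Phi$ is affine for some $c\neq0$, and
\begin{equation}\label{eq:atom}
\prod_{i=0}^\infty\max_jq_{i,j}=0 .
\end{equation}
If such an $F$ has readouts normalized by $g_i(0)=g_i(1)=0$, then $g_i=c\gamma_i$ for all $i$.
It is $C^2$ if and only if each fold has pieces of equal length, in which case it is quadratic.
\end{theorem}

This has two consequences.
Only two-piece folds can work with a single scale per layer.
With general readouts, however, one wide layer already gives density.

\begin{corollary}\label{cor:dense}
(i) If $g_i=s_iT_i$ for all $i$ and some $m_n\ge3$, then $F$ is differentiable only if it is affine.

(ii) Let $f\in C^1[0,1]$ be convex or concave, and let $\varepsilon>0$.
There is a fold $T_0$ such that, for any later folds satisfying \eqref{eq:atom}, some $C^1$ output has $\|F-f\|_\infty\le\|F'-f'\|_\infty<\varepsilon$.
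\end{corollary}

\subsection{Folds of Polytopes}\label{sec:dim}

Let $P_0,P_1,\dots\subset\R^d$ be convex polytopes with nonempty interior.
A continuous map $T_i:P_i\to P_{i+1}$ is a \emph{fold} if $P_i$ is a finite union of polytopes with disjoint interiors, each mapped affinely onto $P_{i+1}$.
The pieces need not be congruent.
Readouts and outputs are defined as in \eqref{eq:gen}.
The pieces of the composition $W_{n-1}:P_0\to P_n$ are the \emph{level-$n$ cells}.
At boundary points, differentiability is understood relative to $P_0$.

\begin{theorem}\label{thm:dim}
Suppose some nested sequence of cells, one from each level, shrinks to an interior point of $P_0$.
Let $k_n$ be the number of facets of $P_n$, let $V$ be the space of outputs differentiable on $P_0$, and let $\mathrm{Aff}$ be the space of affine functions.
Then
\[
\dim(V/\mathrm{Aff})\le\liminf_{n\to\infty}k_n-d .
\]
For all $d<k\le2d$, there are folds with $k_n\equiv k$ for which equality holds.
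\end{theorem}

For simplices the bound is $1$.
So in every dimension, such folds determine a differentiable output up to one scalar and an affine term, just as the peaks do in \eqref{eq:rec}.

The examples attaining the bound keep all the peak parameters of the triangle construction.
On the simplex $\Delta_d=\{0\le x_1\le\dots\le x_d\le1\}$, let layer $i$ apply the triangle $T_i$ to each coordinate and then sort the results.
Under \eqref{eq:div}, the differentiable outputs are exactly the functions $c\sum_t\Phi(x_t)$ plus an affine term.
Other folds admit none: for repeated barycentric folding of a planar triangle, every differentiable output is affine (Lemma~\ref{lem:bary}).

\section{Concluding Remarks}

On an interval, the differentiable outputs of folding networks are now completely described.
Their curvature is divided among the linear regions in inverse proportion to length, and a non-affine one exists exactly when this rule creates no point masses.

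In higher dimensions we have bounded the number of free parameters, but we have not found a criterion for a general sequence of folds to admit a non-affine differentiable output.
We also do not know whether $\dim(V/\mathrm{Aff})\le d$ holds however many facets there are.
Layers whose pieces fail to cover the next layer's domain lie outside our results.

\appendix
\section{Theory}\label{sec:theory}

\subsection{Terminology}\label{sec:term}

For an output \eqref{eq:gen}, put $f_n=\sum_{i<n}g_i\circ W_{i-1}$ and $F_n=g_n+g_{n+1}\circ T_n+g_{n+2}\circ T_{n+1}\circ T_n+\cdots$.
The latter series converges pointwise because $W_{n-1}$ is onto.
We have
\begin{equation}\label{eq:split}
F=f_n+F_n\circ W_{n-1},
\end{equation}
and $f_n$ is continuous and affine on each level-$n$ cell.
Restricting \eqref{eq:split} to one cell shows that $F_n$ is continuous whenever $F$ is.

Until Appendix~\ref{sec:dimproof} we work on $[0,1]$.
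The level-$n$ cells are then the linear pieces of $W_{n-1}$.
Let $B_n$ be the set of their endpoints, so that $B_n\subset B_{n+1}$.
A \emph{bend} is a point of some $B_n\cap(0,1)$.
On a level-$n$ cell $I$, the slope of $W_{n-1}$ is $\epsilon_I/|I|$, where the signs $\epsilon_I=\pm1$ alternate from cell to cell.

Each such cell corresponds to a choice of pieces $j_0,\dots,j_{n-1}$.
Its length is $|I|=\prod_{i<n}p_{i,j_i}$, and it is chosen with probability $q_I=\prod_{i<n}q_{i,j_i}$.
Hence
\begin{equation}\label{eq:key}
q_I\,|I|=\kappa_n\quad\text{for every level-$n$ cell } I .
\end{equation}
By Cauchy--Schwarz, $H_i\ge m_i^2$.
So $\kappa_n\le4^{-n}$, and the chosen level-$n$ cell has expected length $\kappa_n\prod_{i<n}m_i\le2^{-n}$.
The chosen cells therefore shrink to a single point $X$ almost surely.
In the same way $X_n$ is determined by the choices in layers $i\ge n$, so it is independent of the chosen level-$n$ cell.

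\subsection{Necessary Conditions}

We first show that at a bend, Zygmund smoothness is as strong as differentiability.

\begin{lemma}\label{lem:zyg}
If a continuous output is Zygmund smooth at a bend $x$, then it is differentiable at $x$.
\end{lemma}
\begin{proof}
Let $x\in B_n$.
Since $W_{n-1}$ has a corner at $x$, there is a number $t$ for which $f_n-tW_{n-1}$ is affine near $x$.
Let $\alpha,\beta>0$ be the absolute slopes of $W_{n-1}$ to the left and right of $x$.
As $x$ is a local extremum of $W_{n-1}$, \eqref{eq:split} gives an affine $\lambda$ and a continuous $\psi$ with $\psi(0)=0$ such that, for small $h\ge0$,
\[
F(x-h)=\lambda(x-h)+\psi(\alpha h),\qquad F(x+h)=\lambda(x+h)+\psi(\beta h).
\]
The hypothesis says that $\psi(h)+\psi(\rho h)=o(h)$, where $\rho=\min(\alpha/\beta,\beta/\alpha)$.
If $\rho=1$, then $\psi(h)=o(h)$.
If $\rho<1$, continuity of $\psi$ at $0$ lets us telescope:
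\[
\psi(h)=\sum_{j=0}^\infty(-1)^j\bigl(\psi(\rho^jh)+\psi(\rho^{j+1}h)\bigr)=o(h).
\]
In both cases $F'(x)$ exists and equals the slope of $\lambda$.
\end{proof}

When $g_i=s_iT_i$ for all $i$, put $G_i(y)=s_iy+F_{i+1}(y)$.
Then
\begin{equation}\label{eq:G}
F=f_i+G_i\circ W_i,\qquad G_i(y)=s_iy+G_{i+1}(T_{i+1}(y)).
\end{equation}
The next lemma follows \citet{mhl} in comparing two successive generations of peaks.
We work with the functions $G_i$, so no series of slopes has to converge.

\begin{lemma}\label{lem:local}
In the triangle construction, let $F$ be continuous, and Zygmund smooth at one peak of $W_i$ and one peak of $W_{i+1}$.
Then $s_{i+1}=s_i(1-a_{i+1})a_{i+2}$.
\end{lemma}
\begin{proof}
A peak of $W_i$ is interior to a level-$i$ cell, so $f_i$ is affine near it.
By Lemma~\ref{lem:zyg}, $G_i\circ W_i$ is differentiable at the given peak.
Thus $G_i'(1)$ exists, and it is zero because the two slopes of $W_i$ there have opposite signs.
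Likewise $G_{i+1}'(1)=0$.
The second identity in \eqref{eq:G}, used near $y=1$, shows that the following derivatives exist:
\[
G_{i+1}'(0)=s_i(1-a_{i+1}),\qquad G_{i+2}'(0)=s_{i+1}(1-a_{i+2}).
\]
Used near $y=0$, it gives $G_{i+1}'(0)=s_{i+1}+G_{i+2}'(0)/a_{i+2}=s_{i+1}/a_{i+2}$.
Equating the two values of $G_{i+1}'(0)$ proves the claim.
\end{proof}

For general folds, we recover the derivative at every bend from a single number, and then recover $F$ itself.

\begin{lemma}\label{lem:unique}
If a continuous output $F$ is differentiable at every bend, then $F-c\Phi$ is affine for some $c$.
\end{lemma}
\begin{proof}
Let $n\ge2$.
Then $W_{n-1}$ takes both values $0$ and $1$ at bends.
By \eqref{eq:split}, $F_n'(0)$ and $F_n'(1)$ exist, and hence so do $F'(0)$ and $F'(1)$.
For a level-$n$ cell $I=[x,y]$ of either sign,
\[
F'(x)-F'(y)=\frac{F_n'(0)-F_n'(1)}{|I|}.
\]
By \eqref{eq:key} these differences are proportional to $q_I$.
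They sum to $c:=F'(0)-F'(1)$, so each equals $cq_I$.
Therefore $F'(x)=F'(1)+cR(x)$ for $x\in B_n$, where $R(x)$ is the sum of $q_J$ over the level-$n$ cells $J\subset[x,1]$.

Let $z$ be the endpoint of $I$ with $W_{n-1}(z)=1$.
Equation~\eqref{eq:split} gives
\[
F(y)-F(x)=|I|F'(z)+\epsilon_I\bigl(F_n(1)-F_n(0)-F_n'(1)\bigr).
\]
Let $\Psi(t)=\E\min(t,X)=\Phi(t)+t\,\E X$.
When the cell $I$ is chosen, $X-x$ equals $|I|X_n$ if $\epsilon_I=1$ and $|I|(1-X_n)$ if $\epsilon_I=-1$.
In both cases,
\[
\Psi(y)-\Psi(x)=|I|R(y)+q_I\,\E[X-x\mid I\text{ is chosen}]=|I|R(z)+\epsilon_I\kappa_n\E X_n .
\]
It follows that $U(t)=F(t)-F'(1)t-c\Psi(t)$ has increment $\epsilon_I\eta_n$ across $I$, where $\eta_n$ does not depend on $I$.

Some level-$n$ cell has length at most $2^{-n}$, so $\eta_n\to0$ by uniform continuity of $U$.
Since the signs alternate, $|U-U(0)|\le|\eta_n|$ on $B_n$.
Thus $U$ is constant on $\bigcup_nB_n$ and on its closure.
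Consider a complementary interval of that closure.
Every $f_n$ is affine on it, so $F$ is too.
It lies inside one cell of each level, and the chosen cells shrink, so it almost surely does not contain $X$.
Hence $\Psi$ is affine on it as well.
So $U$ is affine there with equal values at both ends, and $U$ is constant on $[0,1]$.
\end{proof}

\subsection{Sufficient Conditions}

Let $\Pi_n$ denote piecewise linear interpolation at the points of $B_n$.

\begin{lemma}\label{lem:exist}
We have $\Phi=\Pi_n\Phi+\kappa_n\Phi_n\circ W_{n-1}$ and $\Pi_n\Phi=\sum_{i<n}\gamma_i\circ W_{i-1}$.
In particular, $\Phi$ is the output with readouts $\gamma_i$.
\end{lemma}
\begin{proof}
Let $y$ lie in a level-$n$ cell $I$.
The function $K(\cdot,y)-\Pi_nK(\cdot,y)$ vanishes outside the interior of $I$.
On $I$ it equals $|I|\,K(W_{n-1}(\cdot),W_{n-1}(y))$.
Indeed, both functions are zero if $y$ is an endpoint of $I$.
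Otherwise both vanish at the endpoints and have a single corner, at $y$, where the slope drops by $1$.
Setting $y=X$, taking expectations and using \eqref{eq:key} proves the first identity.

Applied at level one to the folds $T_i,T_{i+1},\dots$, that identity says that $\gamma_i=\kappa_i\Phi_i-\kappa_{i+1}\Phi_{i+1}\circ T_i$.
The second identity follows by composing with $W_{i-1}$ and summing.
Finally, $0\le\kappa_n\Phi_n\le4^{-n}$.
\end{proof}

\begin{lemma}\label{lem:atom}
If \eqref{eq:atom} holds, then $\Phi\in C^1[0,1]$, and $\Phi'$ is nonincreasing and drops by exactly $q_I$ across each cell $I$.
Otherwise $\Phi$ fails to be Zygmund smooth at some point of $(0,1)$.
\end{lemma}
\begin{proof}
The function $\Phi$ is concave, with one-sided derivatives
\begin{equation}\label{eq:Phiprime}
\Phi'_+(x)=\Pr(X>x)-\E X,\qquad\Phi'_-(x)=\Pr(X\ge x)-\E X .
\end{equation}
A point lies in at most two level-$n$ cells, so $\Pr(X=x)\le2\prod_{i<n}\max_jq_{i,j}$.
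Under \eqref{eq:atom}, $X$ therefore has no atoms and $\Pr(X\in I)=q_I$.
This proves the first claim.

If \eqref{eq:atom} fails, start with a level-two cell inside $(0,1)$ and take a most likely piece in every later layer.
This sequence of choices has positive probability, so $X$ has an atom $x\in(0,1)$.
Then $\Phi(x+h)+\Phi(x-h)-2\Phi(x)=-h\Pr(X=x)+o(h)$ as $h\downarrow0$.
\end{proof}

We can now prove the two classification theorems.

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The first assertion is Lemma~\ref{lem:exist}.
Clearly (a) implies (b), and (b) implies (c).
Under (c), Lemmas~\ref{lem:zyg} and~\ref{lem:unique} show that $F-c\Phi$ is affine, with $c\ne0$ because $F$ is not affine.
Lemma~\ref{lem:atom} then gives \eqref{eq:atom}.
It also shows that these two conditions imply (a).

Folds map $\{0,1\}$ into itself, so normalized readouts give $F_n(0)=F_n(1)=0$.
Hence $F=c\Phi$ and $f_n=\Pi_nF=c\,\Pi_n\Phi$ for every $n$.
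Lemma~\ref{lem:exist} now gives $g_n=c\gamma_n$.

Suppose $F$ is $C^2$.
On each level-$n$ cell $I$ we have $F''=|I|^{-2}F_n''\circ W_{n-1}$.
A shortest cell thus contains a global maximum of $|F''|$.
If $F''$ vanishes anywhere, that cell also contains a zero of $F''$, and letting $n\to\infty$ gives $F''\equiv0$, which is excluded.
So $F''$ has no zeros, and its continuity at the bends forces adjacent cells to have equal length.
Conversely, if each fold has equal pieces, then $q_I=|I|$, $X$ is uniform, and $\Phi(x)=x(1-x)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For triangles, $1/H_n=a_n(1-a_n)$ and
\[
X_n=\begin{cases}a_nX_{n+1}&\text{with probability }1-a_n,\\ 1-(1-a_n)X_{n+1}&\text{with probability }a_n,\end{cases}
\]
where the choice is independent of $X_{n+1}$.
Taking expectations gives $\E X_n=a_n$.
In both cases $K(a_n,X_n)=a_n(1-a_n)X_{n+1}$.
Hence
\begin{equation}\label{eq:gamma}
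\kappa_n\Phi_n(a_n)=\kappa_{n+1}a_{n+1},\qquad\gamma_n=\kappa_{n+1}a_{n+1}T_n .
\end{equation}
So \eqref{eq:rec}, in its form \eqref{eq:closed}, says that $s_nT_n=c\gamma_n$ for all $n$.
It gives $F=c\Phi$ with $c\ne0$.
Also, \eqref{eq:atom} says that $L_n\to0$, which is equivalent to \eqref{eq:div}.

Now (c) implies \eqref{eq:rec} by Lemma~\ref{lem:local}, and then \eqref{eq:div} by Lemma~\ref{lem:atom}.
The latter lemma also shows that (d) implies (a).
The implications from (a) to (b) to (c) are immediate.
Finally, $f_n=\Pi_nF$, so the slope of $f_n$ on a cell $I$ is a value of $F'$ on $I$.
It differs from every other such value by at most $|c|q_I\le|c|L_n$, which tends to zero.
\end{proof}

\subsection{Error Decay}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
We have $\Pr(X_n>a_n)\le a_n\le\Pr(X_n\ge a_n)$ and $\E X_n=a_n$.
By \eqref{eq:Phiprime} applied to $X_n$, the nonnegative concave function $\Phi_n$ is largest at $a_n$.
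Lemma~\ref{lem:exist} and \eqref{eq:gamma} now show that $F-f_n$ lies between $0$ and $s_n$.
They also show that it vanishes at the endpoints of each level-$n$ cell and attains $s_n$ inside each one.
Thus $\|F-f_n\|_\infty=|s_n|\le|c|\kappa_{n+1}$, and $f_n+s_n/2$ has error $|s_n|/2$.

Let $g$ have at most $2^n$ affine pieces, and put $\eta=\|F-g\|_\infty$.
There are $2^n$ cells, so $g$ is affine on the interior of one of them.
There the affine function $g-f_n$ has absolute value at most $\eta$ in the limit at both ends, and hence throughout.
At the point where $F-f_n=s_n$, this gives $|s_n|\le2\eta$.
\end{proof}

\subsection{First and Second Derivatives}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We may take $c=1$, so that $F=\Phi$.

(i) An interval of length at most $\ell_n$ is covered by two level-$n$ cells, each with $q_I\le L_n$.
A shortest level-$(n+1)$ cell has length $\ell_{n+1}$ and $q_I=L_{n+1}\ge L_n/2$.
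Lemma~\ref{lem:atom} gives both bounds on $\omega$.
Taking $\delta=\ell_n$ shows that the H\"older criterion is necessary.
It is sufficient because $\omega(F',\delta)\le4L_{n+1}\le4\delta^\alpha L_{n+1}/\ell_{n+1}^\alpha$.

(ii) Let $D_n=q_I/|I|$ on each level-$n$ cell $I$.
This is the difference quotient of $-\Phi'$ across $I$.
Since $L_n\to0$ and $\Phi'$ is monotone, $D_n\to-\Phi''$ almost everywhere.
Summing over cells gives
\[
\int_0^1D_n^p=\prod_{i<n}\bigl(a_i^{1-p}(1-a_i)^p+a_i^p(1-a_i)^{1-p}\bigr).
\]
For $p=1/2$ the factors are $\sqrt{1-(2a_i-1)^2}$.
If $\sum(a_i-\frac12)^2=\infty$, the product tends to zero, and Fatou's lemma gives $\Phi''=0$ almost everywhere.

Suppose instead that the sum is finite, and fix $p>1$.
Each factor is a smooth function of $a_i$, symmetric about $\frac12$ and equal to $1$ there.
It is therefore $1+O((a_i-\frac12)^2)$ as $i\to\infty$, so $(D_n)$ is bounded in $L^p$.
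Since $\int_0^xD_n\to\Phi'(0)-\Phi'(x)$ for every $x$, any weak limit point $D\in L^p$ satisfies $\Phi'(x)=\Phi'(0)-\int_0^xD$.

(iii) Suppose $\Phi''$ exists everywhere.
Along any nested cells $I_n$ shrinking to $x$, the ratio $q_{I_n}/|I_n|$ tends to $-\Phi''(x)$.
This ratio is a product whose $i$th factor is $t_i=(1-a_i)/a_i$ for the left piece of $T_i$ and $1/t_i$ for the right piece.
Always taking the larger factor shows that $\sum|\ln t_i|<\infty$.
So all of these products have positive finite limits.
The cells on the two sides of a peak of $W_i$ use different pieces in layer $i$ and the same pieces in every other layer.
Hence $t_i=1/t_i$, and $a_i=\frac12$.
The converse is part of Theorem~\ref{thm:wide}.
\end{proof}

\subsection{Single Scales and Density}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
(i) Let $F$ be differentiable.
Since $m_n\ge3$, the interior of a level-$n$ cell contains two consecutive corners of $W_n$.
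As in Lemma~\ref{lem:local}, the derivative of $G_n\circ W_n$ vanishes at both.
By \eqref{eq:G}, $F'$ takes the same value at both.
For non-affine $F$ this contradicts Theorem~\ref{thm:wide} and Lemma~\ref{lem:atom}.

(ii) After a change of sign and a small quadratic perturbation, we may assume that $u=-f'$ is strictly increasing.
Extend $u$ continuously beyond $1$ with slope $1$, and fix $m\ge2$.
For $\delta>0$, define $0=x_0<x_1<\dots<x_m$ by
\[
(x_j-x_{j-1})\bigl(u(x_j)-u(x_{j-1})\bigr)=\delta .
\]
The point $x_m$ depends continuously on $\delta$, tends to $0$ as $\delta\to0$, and tends to $\infty$ as $\delta\to\infty$.
Choose $\delta$ with $x_m=1$, and let $T_0$ have the pieces $[x_{j-1},x_j]$.
With $c=u(1)-u(0)$ we get $\delta=c/H_0\le c/m^2$, and the increments of $u$ are $\delta/p_{0,j}=cq_{0,j}$.

Add an affine function to $c\Phi$ to obtain $F$ with $F(0)=f(0)$ and $F'(0)=f'(0)$.
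By Lemma~\ref{lem:atom}, $F'(x_j)=f'(x_j)$ for all $j$.
Both derivatives are monotone, so $\|F'-f'\|_\infty$ is at most the largest increment of $u$.
An increment is at most $\omega(u,1/m)$ if $p_{0,j}\le1/m$, and at most $c/m$ otherwise.
Taking $m$ large finishes the proof.
\end{proof}

\subsection{Higher Dimensions}\label{sec:dimproof}

The idea is that differentiability makes one directional derivative of the tail constant on each facet of $P_n$.
These $k_n$ constants determine its gradient at every vertex, and linear functions account for $d$ of them.

Let $C_n$ be the nested cells in Theorem~\ref{thm:dim}.
Fix $n$ so large that $C_n$ lies in the interior of $P_0$, and write $W=W_{n-1}$.
For a level-$n$ cell $C$, let $A_C$ be the linear part of $W|_C$.
For a facet $\sigma$ of $P_n$, let $\nu_\sigma$ be its inward unit normal.
Two distinct cells are \emph{$\sigma$-neighbors} if they share a facet that $W$ maps onto $\sigma$.

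\begin{lemma}\label{lem:nbr}
If a facet $\tau$ of a cell $C$ meets the interior of $P_0$, then it is a facet of exactly one other cell, which lies on the opposite side of $\tau$.
Any two cells are joined by a chain of neighbors.
\end{lemma}
\begin{proof}
The other cells are closed and cover $P_0\setminus C$, so they cover the part of $\tau$ interior to $P_0$.
One of them, $C'$, therefore meets $\tau$ in dimension $d-1$.
A hyperplane separating $C$ from $C'$ must be the hyperplane of $\tau$.
The affine extensions of $W|_C$ and $W|_{C'}$ agree on $C'\cap\tau$, hence on this hyperplane.
Both thus send $\tau$ to the same facet of $P_n$, so $\tau$ is a facet of $C'$.
Two such cells $C'$ would overlap.
For the last claim, join interior points of the two cells by a segment that avoids all faces of dimension at most $d-2$.
\end{proof}

Let $N_\sigma\subset\R^d$ be the sum of the ranges of $A_C-A_{C'}$ over all pairs of $\sigma$-neighbors.
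The main step is that these spaces supply enough directions at every vertex.

\begin{lemma}\label{lem:span}
There are vectors $v_\sigma\in N_\sigma$, one for each facet, such that $\{v_\sigma:\sigma\ni o\}$ spans $\R^d$ for every vertex $o$ of $P_n$.
\end{lemma}
\begin{proof}
Let $A,A'$ be the matrices of two $\sigma$-neighbors.
They agree on vectors parallel to the shared facet, so
\begin{equation}\label{eq:rankone}
A'=(\mathrm{Id}+v\nu_\sigma^T)A\quad\text{for some } v\in N_\sigma .
\end{equation}
With $\theta=1+\langle v,\nu_\sigma\rangle$, this gives $\det A'=\theta\det A$ and $A'^T\nu_\sigma=\theta A^T\nu_\sigma$.
The vectors $A^T\nu_\sigma$ and $A'^T\nu_\sigma$ are inward normals of the two cells along their shared facet, so $\theta<0$.
Consequently
\begin{equation}\label{eq:pair}
\frac{AA^T\nu_\sigma}{|\det A|}+\frac{A'A'^T\nu_\sigma}{|\det A'|}=(A-A')\frac{A^T\nu_\sigma}{|\det A|}\in N_\sigma .
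\end{equation}

Fix a vertex $o$, and let $x$ be the vertex of $C_n$ with $W(x)=o$.
The matrix
\[
M=\sum_{C\ni x}\frac{A_CA_C^T}{|\det A_C|}
\]
is positive definite.
Let $\sigma\ni o$.
In each cell containing $x$, the facet mapped onto $\sigma$ contains $x$, which is interior to $P_0$.
By Lemma~\ref{lem:nbr}, these cells split into pairs of $\sigma$-neighbors.
Summing \eqref{eq:pair} over the pairs gives $M\nu_\sigma\in N_\sigma$.
The normals $\nu_\sigma$ with $\sigma\ni o$ span $\R^d$, and so do their images under $M$.

Hence, for each $o$, the polynomial $\det\sum_{\sigma\ni o}v_\sigma v_\sigma^T$ is not identically zero on the vector space $\prod_\sigma N_\sigma$.
Choose a point at which none of these finitely many polynomials vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
For $F\in V$, let $G=F\circ(W|_{C_n})^{-1}$.
This function is differentiable on $P_n$, depends linearly on $F$, and differs from $F_n$ by an affine function.
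By \eqref{eq:split}, $F-G\circ W$ is affine on each cell.
So there are vectors $h_C$ with
\begin{equation}\label{eq:grad}
\nabla F(x)=h_C+A_C^T\nabla G(W(x))\qquad(x\in C).
\end{equation}
Comparing two $\sigma$-neighbors along their shared facet shows that $(A_C-A_{C'})^T\nabla G$ is constant on $\sigma$.
Therefore
\begin{equation}\label{eq:neumann}
\langle\nabla G,v\rangle\text{ is constant on $\sigma$ for every } v\in N_\sigma .
\end{equation}
Let $c_\sigma(F)$ be this constant for the vector $v_\sigma$ of Lemma~\ref{lem:span}.

Let $Z_n\subset V$ consist of the outputs whose gradient takes a single value on the vertices of all level-$n$ cells.
The tuples $(\langle u,v_\sigma\rangle)_\sigma$ with $u\in\R^d$ form a $d$-dimensional subspace of $\R^{k_n}$.
Suppose $(c_\sigma(F))_\sigma$ is the tuple belonging to $u$.
By Lemma~\ref{lem:span}, $\nabla G=u$ at every vertex of $P_n$.
By \eqref{eq:grad}, $\nabla F$ then takes one value on the vertices of each cell, and Lemma~\ref{lem:nbr} gives $F\in Z_n$.
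Thus $Z_n$ contains the kernel of a linear map from $V$ to a space of dimension $k_n-d$, and
\[
\dim(V/Z_n)\le k_n-d .
\]
A vertex of a cell is also a vertex of each subcell containing it, so $Z_{n+1}\subset Z_n$.
Hence $Z=\bigcap_nZ_n$ has codimension at most $\liminf k_n-d$.

We claim that $Z=\mathrm{Aff}$.
Given $F\in Z$, subtract a linear function so that $\nabla F=0$ at the vertices of all cells.
For each large $n$, $\nabla G$ then vanishes at the vertices of $P_n$, and \eqref{eq:grad} gives $h_C=0$ for every $C$.
The continuous function $F-G\circ W$ is thus constant on each cell and zero on $C_n$, so it is zero.
It follows that $F(P_0)=F(C_n)$.
Since $F$ is continuous and the $C_n$ shrink to a point, $F$ is constant.
This proves the bound.

For sharpness, take triangles satisfying \eqref{eq:div} and an integer $e\ge1$.
Let $\widehat T_i(x)$ be the increasing rearrangement of $(T_i(x_1),\dots,T_i(x_e))$.
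Divide $[0,1]^e$ by prescribing the piece containing each $x_t$ and the order of the values $T_i(x_t)$.
Each part is a simplex that $\widehat T_i$ maps affinely onto $\Delta_e$.
The order of the $x_t$ is fixed on each part, so the parts lying in $\Delta_e$ tile it.
Thus $\widehat T_i:\Delta_e\to\Delta_e$ is a fold.
The composition of the first $n$ of these folds sorts the values $W_{n-1}(x_t)$, and its cells have diameter at most $\sqrt e\,L_n\to0$.
By Lemmas~\ref{lem:exist} and~\ref{lem:atom}, the readouts $y\mapsto\sum_t\gamma_i(y_t)$ produce the non-affine $C^1$ output $\sum_t\Phi(x_t)$.

Now let $r=k-d$ and write $d=e_1+\dots+e_r$ with all $e_j\ge1$.
The polytope $\Delta_{e_1}\times\dots\times\Delta_{e_r}$ has $d+r=k$ facets.
Folding each factor as above gives $r$ non-affine $C^1$ outputs in disjoint sets of variables.
They are linearly independent modulo $\mathrm{Aff}$, so equality holds and they span $V/\mathrm{Aff}$.
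\end{proof}

Lastly, we show that non-affine differentiable outputs need not exist.
Label the vertices of a planar triangle $0,1,2$.
The \emph{barycentric fold} sends all three vertices to $0$, the midpoints of the sides to $1$, and the centroid to $2$.
It is affine on the six triangles of the barycentric subdivision.

\begin{lemma}\label{lem:bary}
If every layer is the barycentric fold, then every differentiable output is affine.
\end{lemma}
\begin{proof}
The level-$n$ cells form the $n$th barycentric subdivision.
They have equal areas and their diameters tend to zero.
Suppose $F\in V$ is not affine.
By the preceding proof, $F\notin Z_n$ for all large $n$; fix such an $n\ge3$.
Index the sides of $P_n$ by their opposite vertices, and let $u_j$ be the value of $\nabla G$ at vertex $j$.
The $u_j$ are not all equal.

If $N_0=\R^2$, then \eqref{eq:neumann} gives $u_1=u_2$, and $u_0-u_1$ is orthogonal to both $N_1$ and $N_2$.
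Lemma~\ref{lem:span} then gives $u_0=u_1$, a contradiction.
By symmetry, each $N_j$ has dimension at most one.
In \eqref{eq:rankone}, equal areas force $\langle v,\nu_j\rangle=-2$, which determines $v\in N_j$.
So passing to a $j$-neighbor multiplies $A_C$ on the left by a reflection $S_j$ that depends only on $j$.

Consider an interior vertex that $W$ sends to $0$.
The cells around it are linked by alternating $1$- and $2$-neighbors, and each is determined by its matrix.
Their number is therefore the order of the group generated by $S_1$ and $S_2$, which is the same for all such vertices.
But a centroid created at level $n-1$ lies in $12$ cells of level $n$, while an interior midpoint created at level $n-1$ lies in $8$.
Both are sent to $0$, a contradiction.
\end{proof}

\end{document}
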